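\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Central Limit Theorem for\\ Two-Stage Experiments under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
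\citet{He2026} proved that H\'ajek-type linear weighted estimators are asymptotically normal in two-stage experiments with cross-cluster interference, including experiments in which clusters are assigned by stratified complete randomization. We give a short, self-contained proof of their theorem. One induction shows that the moment generating function of a sum of local terms has no zeros near the origin. The Taylor coefficients of its logarithm then give both the variance bound and the normal limit, for all the randomization schemes at once. The argument needs no condition on stratum sizes or treated fractions. It also covers cluster-agnostic estimators under unit-level complete randomization, a case left open in the original paper.
\end{abstract}

\section{Introduction}

In a two-stage experiment \citep{Hudgens2008}, each of $n$ clusters is randomly given a treatment policy, and that policy is used to randomize the units in the cluster. \citet{He2026} study such experiments when an outcome may depend arbitrarily on the treatments in a network neighborhood that crosses cluster boundaries. Their main theorem (Theorem~4.19 there) is a central limit theorem for a large class of weighted estimators. Its hard case is complete randomization, and the obstacle is already visible in a small example.

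\begin{example}[Villages on a ring]
Suppose that $n$ villages lie on a ring and that $C_i$ indicates treatment of village $i$. The statistic $\sum_i C_iC_{i+1}$ counts adjacent treated pairs. Under independent assignment each term is independent of all but its two neighbors, and limit theorems for dependency graphs apply. If exactly half of the villages are treated, even terms on opposite sides of the ring are correlated, so there is no sparse dependency graph.
\end{example}

We avoid estimating this dependence and use two exact properties of complete randomization. First, fixing some assignments leaves a smaller design of the same kind. Second, the conditional laws given two different assignments of one cluster are related by a single exchange. For a sum $F$ of local terms with small complex values, these properties yield by induction that conditioning on one coordinate can at most double $|\E e^{F}|$. Conditioning on every coordinate gives $e^F\neq0$, and therefore $\E e^F\neq0$.

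For a real statistic $S$, it follows that $\log\E e^{zS}$ is holomorphic on a disc of explicit radius. After standardization, the terms of order three and higher in its Taylor series vanish in the limit under exactly the variance condition of \citet{He2026}. Besides elementary calculus and probability, the proof uses only the holomorphic logarithm on a disc, L\'evy's continuity theorem, and the Cram\'er--Wold and Slutsky theorems.

\section{Related works and contributions}

The proof in \citet{He2026} uses Stein's method. For complete randomization it builds a coupled copy of the whole assignment for each unit and proves a Stein bound for such couplings (Proposition~7.1 there). It then bounds disturbance probabilities and $\psi$-mixing coefficients (Proposition~7.3, Corollary~7.4 and two auxiliary lemmas), and sums over quadruples of units in several cases. The Bernoulli cases rest on the dependency-neighborhood bound in \citet{Ross2011}, and the passage to the H\'ajek estimator uses a separate variance theorem. None of these steps is needed here. Their argument also gives a Wasserstein bound for the linearized statistic, which is not part of the theorem and which we do not pursue.

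Another approach to weak but dense dependence is the theory of weighted dependency graphs of \citet{Feray2018}, which applies to uniform permutations and to random graphs with a fixed number of edges. It bounds the cumulants of a sum by estimating the joint cumulants of the summands. We also bound cumulants, but do so directly for the whole sum.

The closest antecedents of our argument come from the study of partition functions. \citet{Barvinok2015} and \citet[Theorem~2.3]{BarvinokSoberon2016} prove the absence of zeros for pairwise interactions on subsets of fixed size and on colorings with prescribed multiplicities. \citet[Theorem~1.2]{Barvinok2017} does so for polynomials in independent uniform signs, and measures the size of the polynomial in essentially the way we do. The plan of Proposition~\ref{prop:zero} is theirs: induct on the free coordinates, compare two restrictions by an exchange, and differentiate with respect to the interaction. Our version allows terms of any bounded order, several strata and within-cluster randomness. It replaces their angle estimates with one inequality between moduli, at the price of a worse constant. Recent related work includes \citet{Barvinok2026} on external fields and \citet{Shao2026} on deriving zero-freeness from couplings. Deducing a normal limit from a zero-free region is also a known idea; see \citet{Iagolnitzer1979}, \citet{Lebowitz2016} and \citet{Michelen2019}. We prove the forms of both steps that we need.

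The contributions of this paper are the following.
\begin{enumerate}
\item[(i)] \textit{One short proof for all cases.} Both parts of the theorem, and the variance bounds they require, follow from a single inequality.
\item[(ii)] \textit{More general designs.} Strata and treated fractions are arbitrary, so matched pairs are included. Unit-level complete randomization, left open in Remark~4.22 of \citet{He2026}, needs no additional argument.
\item[(iii)] \textit{A weaker variance condition.} Combined with a theorem of \citet{Janson1988}, the same bounds allow the exponent $-4/3$ in the eigenvalue condition to be replaced by any exponent greater than $-2$.
\end{enumerate}

\section{Setup}

We use the model of \citet{He2026}. Cluster $i\in\{1,\dots,n\}$ consists of the units $(i,j)$ with $1\le j\le N_i$, and $N=\sum_iN_i$. The cluster assignments form the vector $\mathbf C\in\{0,1\}^n$. The treatments in cluster $i$ form the vector $\mathbf W_i=(W_{ij})_j\in\{0,1\}^{N_i}$, and $\mathbf W=(\mathbf W_i)_i$.

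\begin{assumption}[Treatment mechanism]\label{ass:mech}
Given $\mathbf C$, the vectors $\mathbf W_1,\dots,\mathbf W_n$ are independent and $\mathbf W_i$ has law $\phi_{C_i}$. The laws $\phi_0,\phi_1$ are fixed in advance and may depend on the cluster size.
\end{assumption}

The units are the vertices of an undirected network. Let $\cN_{ij}$ consist of $(i,j)$ and its neighbors, and let $\cN_{ij}^{(cl)}$ be the set of clusters that meet $\cN_{ij}$. Write $\mathbf W_{\cN_{ij}}$ and $\mathbf C_{\cN_{ij}}$ for the restrictions of $\mathbf W$ to $\cN_{ij}$ and of $\mathbf C$ to $\cN_{ij}^{(cl)}$.

\begin{assumption}[Potential outcomes and neighborhood interference]\label{ass:int}
Each outcome $Y_{ij}$ is a nonrandom function of $\mathbf W_{\cN_{ij}}$.
\end{assumption}

Let $P_\phi$ and $\E_\phi$ refer to the experiment in which all clusters independently use the law $\phi\in\{\phi_0,\phi_1\}$. There are two families of estimands. In the \emph{marginal} family, the vector $\btau_{ij}$ has the two entries $\E_\phi[Y_{ij}]$. In the \emph{non-marginal} family, it has the entries $\E_\phi[Y_{ij}\mid W_{ij}=w]$, one for each pair $(w,\phi)$ such that $P_\phi(W_{ij}=w)>0$ for all units. Given cluster weights $g_i\ge0$ with $\sum_ig_i=1$, the target is
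\[
\btau=\sum_{(i,j)}\frac{g_i}{N_i}\,\btau_{ij}\in\mathbb R^d,\qquad d\le4 .
\]
From now on we fix either family. Every statement and proof applies to both.

\section{Estimation and asymptotic properties}

Each unit has a weight vector $\mathbf B_{ij}\in\mathbb R^d$, which is a function of $(\mathbf W_{\cN_{ij}},\mathbf C_{\cN_{ij}})$.

\begin{assumption}[Unbiased weights]\label{ass:w}
For every unit, $\E[\mathbf B_{ij}]=\mathbf 1$ and $\E[Y_{ij}\mathbf B_{ij}]=\btau_{ij}$.
\end{assumption}

\begin{assumption}[Cluster-agnostic weights]\label{ass:wc}
For every unit, $\E[\mathbf B_{ij}\mid\mathbf C]=\mathbf 1$ and $\E[Y_{ij}\mathbf B_{ij}\mid\mathbf C]=\btau_{ij}$.
\end{assumption}

For vectors, let $\circ$ and $(\cdot)^{\circ-1}$ denote the entrywise product and inverse. Put
\[
\mathbf H=\sum_{(i,j)}\frac{g_i}{N_i}\,\mathbf B_{ij},
\qquad
\mathbf V=\sum_{(i,j)}\frac{g_i}{N_i}\,\mathbf B_{ij}\circ(Y_{ij}\mathbf 1-\btau).
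\]
The H\'ajek estimator is $\hat\btau=\mathbf H^{\circ-1}\circ\sum_{(i,j)}(g_i/N_i)Y_{ij}\mathbf B_{ij}$, so that
\begin{equation}\label{eq:hajek}
\hat\btau-\btau=\mathbf H^{\circ-1}\circ\mathbf V .
\end{equation}
It may be defined arbitrarily when an entry of $\mathbf H$ is zero. The normalizing matrices are
\[
\bSigma=\Var(\mathbf V),\qquad \bSigma(\mathbf c)=\Var(\mathbf V\mid\mathbf C=\mathbf c).
\]
Limits are taken along a sequence of experiments, and $x=\omega(y)$ means $x/y\to\infty$.

\subsection{Theoretical results}

\begin{assumption}[Regularity]\label{ass:reg}
The following hold for all clusters and units, with constants that do not change along the sequence.
\begin{enumerate}
\item[(i)] $|\cN_{ij}|\le C_{\cN}$.
\item[(ii)] $|\cN_{ij}^{(cl)}|\le C_{\cN^{(cl)}}$ and $\bigl|\bigcup_{j=1}^{N_i}\cN_{ij}\bigr|\le C_{\cN^{(cl)}}N_i$.
\item[(iii)] All potential outcomes are at most $C_Y$ in absolute value.
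\item[(iv)] All entries of $\mathbf B_{ij}$ are at most $C_\beta$ in absolute value.
\item[(v)] $\max_iN_i\le C_N\min_iN_i$.
\item[(vi)] $\max_ig_i=O(1/n)$.
\end{enumerate}
\end{assumption}

A binary vector follows \emph{stratified complete randomization} if its index set is partitioned into strata and, independently in each stratum, a uniformly random subset of prescribed size is treated.

\begin{assumption}[Randomization schemes]\label{ass:rand}
\leavevmode
\begin{enumerate}
\item[(i)] The vector $\mathbf C$ has independent entries or follows stratified complete randomization.
\item[(ii)] For each $i$, conditionally on $C_i$, the vector $\mathbf W_i$ has independent entries or follows stratified complete randomization.
\end{enumerate}
\end{assumption}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let Assumptions~\ref{ass:mech}, \ref{ass:int}, \ref{ass:w} and \ref{ass:reg}(ii)--(vi) hold.
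\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:rand}(i) holds and $\lambda_{\min}(\bSigma)=\omega(n^{-4/3})$ as $n\to\infty$, then
\[
\bSigma^{-1/2}(\hat\btau-\btau)\Rightarrow\cN(\mathbf 0,I).
\]
\item[(ii)] If Assumptions~\ref{ass:wc}, \ref{ass:reg}(i) and \ref{ass:rand}(ii) hold and
\[
\inf_{\mathbf c\in\operatorname{supp}(\mathbf C)}\lambda_{\min}(\bSigma(\mathbf c))=\omega(N^{-4/3})
\]
as $N\to\infty$, then
\[
\bSigma(\mathbf C)^{-1/2}(\hat\btau-\btau)\Rightarrow\cN(\mathbf 0,I).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Applied to the two families of estimands, this gives all four conclusions of Theorem~4.19 of \citet{He2026}. Their version of (i) also requires strata of size proportional to $n$ and treated fractions in $\{0,1\}\cup[p,1-p]$ for a fixed $p>0$. Their version of (ii) requires conditionally independent unit-level treatments.
\end{remark}

\begin{corollary}[Weaker eigenvalue conditions]\label{cor:weak}
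Fix $\varepsilon>0$. Theorem~\ref{thm:clt} remains true with $n^{-2+\varepsilon}$ in place of $n^{-4/3}$ and $N^{-2+\varepsilon}$ in place of $N^{-4/3}$.
\end{corollary}

\section{Central limit theorem under permutation designs}\label{sec:tech}

This section states the two propositions behind Theorem~\ref{thm:clt}. They concern a class of designs that contains both independent and complete randomization.

Take a set of $m$ \emph{sites}, partitioned into strata. Each stratum has as many \emph{labels} as sites, and all $m$ labels are distinct. Independently in each stratum, assign the labels to the sites by a uniformly random bijection, and let $\pi_u$ be the label at site $u$. Let the variables $\eta_u$ take finitely many values and be independent of one another and of $\pi$; their laws may differ. We call
\[
\xi=(\xi_u)_u,\qquad \xi_u=(\pi_u,\eta_u),
\]
a \emph{permutation design}. When all strata are singletons, the coordinates are independent. The sample space is the set of configurations of positive probability, and $\|\cdot\|_\infty$ is the maximum modulus on this set.

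For $L\ge1$ and $b>0$, a complex random variable $F$ is \emph{$(L,b)$-local} if it is a finite sum $F=\sum_\alpha f_\alpha$ in which $f_\alpha$ is a function of $\xi_{A_\alpha}=(\xi_u)_{u\in A_\alpha}$, and
\[
|A_\alpha|\le L\quad\text{for every }\alpha,
\qquad
\sum_{\alpha:\,u\in A_\alpha}\|f_\alpha\|_\infty\le b\quad\text{for every site }u .
\]
The sets $A_\alpha$ may be empty or repeated.

Both notions are preserved by conditioning. Given a value of $\xi_A$, the other coordinates form a permutation design, obtained by deleting the sites in $A$ and the labels they carry. An $(L,b)$-local variable remains $(L,b)$-local for this design, with the sets $A_\alpha\setminus A$. Throughout, we write
\[
\delta=2^{-L}/20 .
\]

\begin{proposition}[Absence of zeros]\label{prop:zero}
Let $F$ be $(L,\delta)$-local for a permutation design. For every set $A$ of sites and every possible value of $\xi_A$,
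\begin{equation}\label{eq:key}
\bigl|\E[e^F\mid\xi_A]\bigr|\le2^{|A|}\,\bigl|\E e^F\bigr| .
\end{equation}
In particular, taking $A$ to be the set of all sites shows that $\E e^F\ne0$.
\end{proposition}

\begin{proposition}[Cumulant bound and normal limit]\label{prop:cum}
Let $S$ be real and $(L,b)$-local for a permutation design with $m\ge1$ sites.
\begin{enumerate}
\item[(i)] For $r\ge2$, the $r$th cumulant of $S$ satisfies $|\kappa_r|\le m\,r!\,(b/\delta)^r$. In particular, $\Var(S)\le2mb^2/\delta^2$.
\item[(ii)] For a sequence of such variables with $L$ fixed, $\E S=0$, $\Var(S)=1$ and $mb^3\to0$, we have $S\Rightarrow\cN(0,1)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The sites will be the clusters in part (i) of Theorem~\ref{thm:clt} and the units in part (ii). In both cases the entries of $\mathbf V$ are local with $b=O(1/m)$. After division by a standard deviation $\sigma$, the quantity $mb^3$ is $O(m^{-2}\sigma^{-3})$. This is the source of the exponent $-4/3$.
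\end{remark}

\section{Proof}

We prove the two propositions first and then apply them to the estimators.

\subsection{Proof of the results on permutation designs}

\subsubsection{Proof of Proposition \ref{prop:zero}}

\begin{proof}
We use induction on $m$, for all designs and all $F$ simultaneously. There is nothing to prove when $A=\varnothing$, which covers $m=0$. Otherwise fix $u\in A$ and put $Z(x)=\E[e^F\mid\xi_u=x]$. It suffices to show that
\begin{equation}\label{eq:close}
|Z(y)-Z(x)|\le\tfrac12|Z(x)|
\qquad\text{for all possible values $x,y$ of $\xi_u$.}
\end{equation}
Indeed, averaging over $y$ gives $|\E e^F-Z(x)|\le\frac12|Z(x)|$, so $|Z(x)|\le2|\E e^F|$. On the event $\{\xi_u=x\}$, the induction hypothesis for the conditioned design then gives
\[
\bigl|\E[e^F\mid\xi_A]\bigr|\le2^{|A|-1}|Z(x)|\le2^{|A|}\,|\E e^F| .
\]

\medskip\noindent\textbf{Exchange of two labels.}
Write $x=(a,q)$ and $y=(a',q')$. In a configuration with $\xi_u=x$, let $v$ be the site carrying the label $a'$. It lies in the stratum of $u$, and $v=u$ if $a'=a$. Let $T$ exchange the labels at $u$ and $v$ and reset $\eta_u$ to $q'$. This is a bijection from $\{\xi_u=x\}$ to $\{\xi_u=y\}$. It preserves conditional probabilities, because on either event the labeling is uniform and independent of the other $\eta$ variables, whose law is unchanged. Writing $f^T(\xi)=f(T\xi)$, we obtain
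\begin{equation}\label{eq:swap}
Z(y)-Z(x)=\E\bigl[e^{F^T}-e^F\bigm|\xi_u=x\bigr].
\end{equation}
Partition $\{\xi_u=x\}$ according to the site $v$ and the value of $\eta_v$. Fix one cell $G$, and write $\E_G$ for expectation given $G$. The event $G$ prescribes $\xi_{\{u,v\}}$ and nothing else, so the remaining coordinates form a permutation design with fewer than $m$ sites.

\medskip\noindent\textbf{Interpolation.}
On $G$, the map $T$ replaces the coordinates at $u$ and $v$ by constants and leaves the others alone. Hence, on $G$, both $f_\alpha$ and $f_\alpha^T$ are functions of the coordinates in $A_\alpha'=A_\alpha\setminus\{u,v\}$, and both are bounded by $\|f_\alpha\|_\infty$. It follows that
\[
F_s=(1-s)F+sF^T,\qquad 0\le s\le1,
\]
is $(L,\delta)$-local for the smaller design. Moreover, $\Delta_\alpha=f_\alpha^T-f_\alpha$ vanishes on $G$ unless $A_\alpha$ contains $u$ or $v$, so $\sum_\alpha\max_G|\Delta_\alpha|\le4\delta$. For $h(s)=\E_Ge^{F_s}$, the induction hypothesis gives
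\[
|h'(s)|
=\Bigl|\sum_\alpha\E_G\Bigl[\Delta_\alpha\,\E_G\bigl[e^{F_s}\bigm|\xi_{A_\alpha'}\bigr]\Bigr]\Bigr|
\le4\delta\cdot2^L\,|h(s)|=\tfrac15|h(s)| .
\]
Thus $D=\max_{0\le s\le1}|h(s)-h(0)|$ satisfies $D\le\frac15(|h(0)|+D)$, that is, $D\le\frac14|h(0)|$.

Finally, the induction hypothesis for the design given $\xi_u=x$, applied to the set $\{v\}\setminus\{u\}$, gives $|h(0)|=|\E_Ge^F|\le2|Z(x)|$. Therefore
\[
\bigl|\E_G[e^{F^T}-e^F]\bigr|=|h(1)-h(0)|\le\tfrac12|Z(x)| .
\]
Averaging over the cells $G$ in \eqref{eq:swap} proves \eqref{eq:close}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:cum}}

\begin{proof}
\textbf{Part (i).}
Put $R=\delta/b$. For complex $z$ with $|z|\le R$, the variable $zS$ is $(L,\delta)$-local. By Proposition~\ref{prop:zero}, the entire function $M(z)=\E e^{z(S-\E S)}$ has no zero in this closed disc, and hence none in a slightly larger open disc. There it has a holomorphic logarithm
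\[
K(z)=\sum_{r\ge2}\frac{\kappa_r}{r!}\,z^r .
\]
Terms of $S$ with $A_\alpha=\varnothing$ are constant, and the norms of the other terms add up to at most $mb$. So $|S-\E S|\le2mb$, and for $|z|=R$,
\[
\operatorname{Re}K(z)=\log|M(z)|\le2mbR=2m\delta\le m/2 .
\]
The function $\theta\mapsto m/2-\operatorname{Re}K(Re^{\ii\theta})$ is therefore nonnegative. Its mean over $[0,2\pi]$ is $m/2$, and for $r\ge2$ its $r$th Fourier coefficient is $-\kappa_rR^r/(2\,r!)$. A Fourier coefficient of a nonnegative function has modulus at most the mean, so $|\kappa_r|R^r/r!\le m$.

\medskip\noindent\textbf{Part (ii).}
Fix $t\in\mathbb R$. Since $mb^3\to0$, we have $b\to0$, so eventually $|t|\le R/2$. By part (i),
\[
\Bigl|K(\ii t)+\frac{t^2}{2}\Bigr|
\le m\sum_{r\ge3}\Bigl(\frac{|t|}{R}\Bigr)^r
\le\frac{2|t|^3}{\delta^3}\,mb^3\longrightarrow0 .
\]
Hence $\E e^{\ii tS}=e^{K(\ii t)}\to e^{-t^2/2}$, and L\'evy's continuity theorem applies.
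\end{proof}

\subsection{Proof of asymptotic theory}

\subsubsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
We treat the two parts together. In part (i), set $m=n$ and $\mathbf Q=\bSigma$. In part (ii), choose any $\mathbf c\in\operatorname{supp}(\mathbf C)$ in each experiment, set $m=N$ and $\mathbf Q=\bSigma(\mathbf c)$, and work conditionally on $\mathbf C=\mathbf c$ until the last step. By Assumption~\ref{ass:w} or \ref{ass:wc} and the eigenvalue condition,
\[
\E\mathbf H=\mathbf 1,\qquad
\E\mathbf V=\mathbf 0,\qquad
\Var(\mathbf V)=\mathbf Q,\qquad
\lambda:=\lambda_{\min}(\mathbf Q)=\omega(m^{-4/3}).
\]

\medskip\noindent\textbf{Representation by a permutation design.}
In part (i) the sites are the clusters. If the $C_i$ are independent, then so are the pairs $\eta_i=(C_i,\mathbf W_i)$ by Assumption~\ref{ass:mech}, and we use singleton strata. Under complete randomization we use the given strata. In each stratum, mark as many labels as there are clusters to be treated, and let $C_i$ indicate that $\pi_i$ is marked. Let $\eta_i=(\mathbf W_i^{(0)},\mathbf W_i^{(1)})$ consist of independent draws from $\phi_0$ and $\phi_1$, and put $\mathbf W_i=\mathbf W_i^{(C_i)}$.

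Either way, $(\mathbf C,\mathbf W)$ has the required law and $(C_i,\mathbf W_i)$ is a function of $\xi_i$. So $(Y_{ij},\mathbf B_{ij})$ depends only on the sites in $A_{ij}=\cN_{ij}^{(cl)}$. Since the network is undirected, a cluster $u$ lies in $A_{ij}$ exactly when $(i,j)\in\bigcup_l\cN_{ul}$. By Assumption~\ref{ass:reg}(ii) and (v), this holds for $O(N/n)$ units.

In part (ii) the sites are the units. Given $\mathbf C=\mathbf c$, the clusters are independent. In a cluster with independent treatments, use singleton strata and $\eta_{ij}=W_{ij}$. In a completely randomized cluster, use its strata, marked labels as above, and constant $\eta_{ij}$. Then $(Y_{ij},\mathbf B_{ij})$ depends only on the sites in $A_{ij}=\cN_{ij}$. By symmetry of the network and Assumption~\ref{ass:reg}(i), each site lies in at most $C_{\cN}$ of these sets.

In both parts, then, $|A_{ij}|\le L$ for a constant $L$, and each site lies in $O(N/m)$ of the sets $A_{ij}$. Assumption~\ref{ass:reg}(v) and (vi) give $g_i/N_i=O(1/N)$. Outcomes, weights and $\btau$ are bounded, so every summand of $\mathbf V$ and $\mathbf H$ is $O(1/N)$. Hence there is a constant $C_0$ such that, for every nonrandom $\mathbf t\ne\mathbf 0$,
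\begin{equation}\label{eq:local}
\mathbf t^\top\mathbf V\ \text{ and }\ \mathbf t^\top\mathbf H\ \text{ are }\bigl(L,\;C_0\|\mathbf t\|/m\bigr)\text{-local}.
\end{equation}

\medskip\noindent\textbf{Normality of $\mathbf V$.}
For a fixed unit vector $\mathbf a$, the variable $S=\mathbf a^\top\mathbf Q^{-1/2}\mathbf V$ has mean zero and variance one. By \eqref{eq:local} it is $(L,b)$-local with $b=C_0/(m\sqrt\lambda)$, and
\[
mb^3=C_0^3\,(m^{4/3}\lambda)^{-3/2}\longrightarrow0 .
\]
Proposition~\ref{prop:cum}(ii) and the Cram\'er--Wold theorem give $\mathbf Q^{-1/2}\mathbf V\Rightarrow\cN(\mathbf 0,I)$.

\medskip\noindent\textbf{The H\'ajek ratio.}
By \eqref{eq:local} and Proposition~\ref{prop:cum}(i), every entry of $\mathbf V$ and $\mathbf H$ has variance $O(1/m)$. By Chebyshev's inequality, $\mathbf V$ and $\mathbf H-\mathbf 1$ are $O_P(m^{-1/2})$. In particular, with probability tending to one all entries of $\mathbf H$ exceed $1/2$. On that event, \eqref{eq:hajek} gives
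\begin{equation}\label{eq:ratio}
\bigl\|\mathbf Q^{-1/2}(\hat\btau-\btau-\mathbf V)\bigr\|
\le\frac{2\,\|\mathbf H-\mathbf 1\|\,\|\mathbf V\|}{\sqrt\lambda}
=O_P\Bigl(\frac1{m\sqrt\lambda}\Bigr)=o_P(1).
\end{equation}
Slutsky's theorem yields $\mathbf Q^{-1/2}(\hat\btau-\btau)\Rightarrow\cN(\mathbf 0,I)$. This proves part (i).

\medskip\noindent\textbf{Removing the conditioning in part (ii).}
Fix $\mathbf t\in\mathbb R^d$. We have shown that
\[
\Bigl|\E\Bigl[\exp\bigl(\ii\,\mathbf t^\top\bSigma(\mathbf C)^{-1/2}(\hat\btau-\btau)\bigr)\Bigm|\mathbf C=\mathbf c\Bigr]-e^{-\|\mathbf t\|^2/2}\Bigr|\longrightarrow0
\]
for every sequence of choices of $\mathbf c$. Choosing in each experiment a maximizer over the finite set $\operatorname{supp}(\mathbf C)$ shows that the convergence is uniform in $\mathbf c$. Averaging over $\mathbf C$ and applying L\'evy's continuity theorem proves part (ii).
\end{proof}

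\subsubsection{Proof of Corollary \ref{cor:weak}}

For this extension only, we use Theorem~1 of \citet{Janson1988} in the following form. Suppose that a sequence of random variables has finite moments of all orders, mean zero and variance one. If there is an $r_0$ such that the $r$th cumulant tends to zero for every fixed $r\ge r_0$, then the sequence converges in distribution to $\cN(0,1)$.

\begin{proof}
Repeat the preceding proof with $\lambda=\omega(m^{-2+\varepsilon})$. The bound \eqref{eq:ratio} is still $o_P(1)$. The variable $S$ is now $(L,b)$-local with $b=O(m^{-\varepsilon/2})$, so Proposition~\ref{prop:cum}(i) gives $\kappa_r=O(m^{1-r\varepsilon/2})\to0$ for every fixed $r>\max\{2,2/\varepsilon\}$. Janson's theorem therefore takes the place of Proposition~\ref{prop:cum}(ii), and the other steps are unchanged.
\end{proof}

\end{document}
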